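# Random Walk Collisions Determine the Speedup of the Distributed Randomized Gradient-Free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed randomized gradient-free mirror descent (DRGFMD) algorithm of Yu, Ho and Yuan, an agent may query its objective before or after averaging with its neighbors. This paper determines how much the network can accelerate each version on nonsmooth convex problems in $\mathbb R^n$. The answer is a collision scale $\Lambda$: the largest $k$ such that two independent random walks from one agent meet, in expectation, at least $k^2/n$ times in $k$ steps. Their meeting at time zero counts only if the query precedes the averaging. For large $T$, an error of order $\sqrt{\Lambda/T}$ is unavoidable under every non-increasing stepsize sequence and every weighted average of the iterates. This order is attained on symmetric vertex-transitive networks for identical objectives, and on expanders for arbitrary objectives. Consequently, querying before averaging limits the speedup to order $\sqrt n$ on every network. Querying after averaging raises the limit to $\sqrt{n\Delta}$, where $\Delta$ is the degree.

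## I. Introduction

A basic reason for distributing a stochastic optimization method is that $N$ agents can average out one another's noise. For smooth objectives, the number of iterations eventually falls by the full factor $N$, and the topology affects only a transient phase (see, e.g., [7], [8]). Nonsmooth objectives behave differently. The bounds of Duchi et al. [9] retain the spectral gap in the leading term. Olshevsky [10] shows that network dependence persists for a subgradient method with stepsize $1/\sqrt t$.

Noise reduction matters especially for gradient-free methods, whose variance grows with the dimension $n$. Nesterov and Spokoiny [3] analyze Gaussian forward differences and directional derivatives. Duchi et al. [4] and Shamir [5] establish the centralized two-point rate $\sqrt{n/T}$. Yuan and Ho [2] use the Gaussian oracle over time-varying networks. Yu, Ho and Yuan [1] extend that method to DRGFMD and combine it with the weighted averages of Nedić and Lee [6]. The bounds in [1] do not improve as agents are added. Methods based on batching or extra communication are studied in [11], [12].

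DRGFMD permits two query points: the agent's own iterate and its neighborhood average. Both give the rate $O(1/\sqrt T)$, and [1, Remark 6] leaves the choice to practical convenience. This suggests a question: *how many agents can the algorithm put to use, and does the answer depend on the query point?*

The closest earlier work is by Vogels, Hendrikx and Jaggi [13]. They introduce an effective number of neighbors, solve an isotropic quadratic model, and prove upper bounds for smooth strongly convex problems. The Lyapunov function in Section IV is adapted from theirs. Tu and Sayed [14] compare orders of adaptation and averaging for least-mean-squares estimation. Neither work treats nonsmooth gradient-free optimization.

The contributions, all for the domain $\mathbb R^n$, are as follows.

**(i)** An upper bound is proved in terms of a collision scale of the network. For identical objectives it involves no spectral gap. For different objectives, the inverse gap enters additively and is not multiplied by $n$.

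**(ii)** A lower bound is proved for directed time-varying networks. It covers every mirror map that [1] admits on $\mathbb R^n$, all non-increasing stepsizes and all averaging weights. It already holds for identical objectives.

**(iii)** The bounds match on expanders and, for identical objectives, on vertex-transitive networks. On the complete graph with $N=n$, the optimal error has order $T^{-1/2}$ when the query follows the averaging, and $n^{1/4}T^{-1/2}$ when it comes first.

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. Entries are written $[x]_j$ and $[P]_{ij}$, and $\|Z\|_M^2=\langle Z,MZ\rangle$. The letters $c,C$ denote positive absolute constants that may change between lines. The relation $a\asymp b$ means $cb\le a\le Cb$.

## II. Problem Setting

Agents $1,\dots,N$ cooperate to solve
$$
\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x).
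$$

**Assumption 1.** Each $f_i$ is convex and $1$-Lipschitz on $\mathbb R^n$, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le1$.

Other Lipschitz constants and radii reduce to this case by scaling. The network model is that of [1].

**Assumption 2.** The matrices $P^t$ are doubly stochastic. Their diagonal entries and all other nonzero entries are at least $\zeta\in(0,1)$. The union of the graphs of any $B$ consecutive matrices is strongly connected.

**Lemma 1** (see [1, Lemma 2]). Under Assumption 2, for $t\ge t'$,
$$
\big|[P^tP^{t-1}\cdots P^{t'}]_{ij}-1/N\big|\le\Gamma\gamma^{t-t'},
$$
where $\Gamma=(1-\zeta/(4N^2))^{-2}$ and $\gamma=(1-\zeta/(4N^2))^{1/B}$.

A row of such a product is the distribution of a random walk. Its squared norm is the probability that two independent copies of the walk end at the same agent.

**Definition 1.** Let $r_j$ be the infimum of the squared row norms over all products of at most $j$ consecutive communication matrices, with $r_0=1$. For $d\in\{0,1\}$, put
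$$
K_d(k)=\sum_{j=d}^{d+k-1}r_j,\qquad
\Lambda_d=\max\{k\in\mathbb Z_{\ge0}:k^2\le nK_d(k)\}.
$$
The integer $\Lambda_d$ is the *collision scale*. For a fixed symmetric matrix $P$, define $\bar K_d$ and $\bar\Lambda_d$ in the same way from $\bar r_j=\operatorname{tr}(P^{2j})/N$.

Both $r_j$ and $\bar r_j$ are non-increasing. Call $P$ *vertex-transitive* if the permutations preserving it act transitively on the agents. In that case $r_j=\bar r_j$.

**Lemma 2.** The collision scales satisfy
$$
\lfloor n/N\rfloor\le\Lambda_d\le n,\qquad
\max\{\lfloor\sqrt n\rfloor,\Lambda_1\}\le\Lambda_0\le\sqrt n+\Lambda_1+1.
$$
If every row of every $P^t$ has at most $\Delta$ nonzero entries, then $\Lambda_1\ge\lfloor\sqrt{n/\Delta}\rfloor$.

*Proof:* We have $1/N\le r_j\le1$, $r_0=1$, $r_1\ge1/\Delta$ and $K_1\le K_0\le1+K_1$. These give every claim except the last upper bound on $\Lambda_0$. If $k=\Lambda_0>\Lambda_1$, then
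$$
\frac{K_1(k)}k\le\frac{K_1(\Lambda_1+1)}{\Lambda_1+1}<\frac{\Lambda_1+1}{n}.
$$
Hence $k^2\le n+k(\Lambda_1+1)$, which gives that bound. ∎

## III. The Algorithm and Preliminary Estimates

In [1, Assumption 1], the mirror map is strongly convex and its Hessian $H$ satisfies $H(y)+\nabla H(y)(y-x)\succeq0$ for all $x,y$ in the domain. On $\mathbb R^n$, sending $x$ to infinity in opposite directions shows that $\nabla H=0$. Thus $H$ is a constant positive definite matrix, and DRGFMD becomes
$$
y_i^t=\sum_j[P^t]_{ij}x_j^t,\qquad
x_i^{t+1}=y_i^t-\alpha_tH^{-1}g_i^t,\qquad x_i^0=0. \tag{1}
$$
The query point is
$$
z_i^t=x_i^t\quad(d=0),\qquad z_i^t=y_i^t\quad(d=1).
$$
The oracle is $g_i^t=s_i^t\xi_i^t$, where the $\xi_i^t$ are independent standard Gaussian vectors. With $z=z_i^t$ and $\xi=\xi_i^t$, the scalar $s=s_i^t$ is either
$$
\frac{f_i(z+\mu\xi)-f_i(z)}{\mu}
\quad\text{(forward)}\qquad\text{or}\qquad
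\frac{f_i(z+\mu\xi)-f_i(z-\mu\xi)}{2\mu}
\quad\text{(central)}.
$$
The forward oracle is the one in [1]. At $\mu=0$ it means the directional derivative $f_i'(z;\xi)$, as in [3]. The central oracle, with $\mu>0$, is the Gaussian form of the estimator in [5].

Given nonnegative weights $w_1,\dots,w_T$ with sum one, define
$$
\hat x_l=\sum_{t=1}^Tw_tx_l^t,\qquad
\mathrm{Err}=\frac1N\sum_l\mathbb E f(\hat x_l)-f(x^\star).
$$
This includes the uniform average, the reciprocal average $w_t\propto1/\alpha_t$ of [1], and the last iterate.

Fix one of the two oracles. Let $\mathcal E_d(T)$ be the worst-case value of $\mathrm{Err}$ under Assumption 1, minimized (in the sense of an infimum) over $H$, $\mu\le1$, the weights, and all positive non-increasing stepsizes. These parameters are deterministic and may depend on $T$, $n$ and the network. Define $\mathcal E_d^{=}(T)$ likewise, with the restriction $f_1=\dots=f_N$. Clearly $\mathcal E_d^{=}\le\mathcal E_d$.

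Let $\mathcal F_t$ be generated by the directions drawn before time $t$. Write $f_{i,\mu}(x)=\mathbb E f_i(x+\mu\xi)$.

**Lemma 3.** At any fixed query point $z$, either oracle has the following properties.

(a) The mean $\bar g=\mathbb E[s\xi]$ equals $\nabla f_{i,\mu}(z)$ when $\mu>0$. In all cases, $\|\bar g\|\le1$ and
$$
\langle\bar g,z-x^\star\rangle\ge f_i(z)-f_i(x^\star)-\mu\sqrt n.
$$

(b) $|s|\le\|\xi\|$, $\operatorname{Var}s\le1$ and $\mathbb E|s-\mathbb Es|^8\le C$.

*Proof:* For $\mu>0$, part (a) follows from Gaussian integration by parts, convexity, and $f_i\le f_{i,\mu}\le f_i+\mu\sqrt n$. Dominated convergence gives the case $\mu=0$. As a function of $\xi$, $s$ is $1$-Lipschitz and vanishes at zero. Part (b) therefore follows from the Gaussian Poincaré and concentration inequalities. ∎

**Lemma 4.** Let $H=I$ and $T\ge n$. For the central oracle, and for the forward oracle with $\mu=0$, every agent satisfies
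$$
\sum_{t=0}^T\mathbb E\|g_i^t\|^2\le CnT.
$$

*Proof:* For the central oracle $\mathbb Es=0$, so Lemma 3(b) and the Cauchy–Schwarz inequality give $\mathbb E[s^2\|\xi\|^2]\le Cn$. This is the argument of [5].

Consider the forward oracle with $\mu=0$. Let $\mathcal N$ be the Lebesgue-null set where $f_i$ is not differentiable. Outside $\mathcal N$, the conditional second moment of $g_i^t$ is at most $n+2$.

The point $z_i^t$ is a deterministic linear combination of earlier oracle outputs. Each earlier output of agent $i$ has a nonzero coefficient. Order the terms by time and then by agent. A partial sum ending with a nonzero coefficient has the form $p-bs\xi$. Here $b>0$, and both $p$ and the function $s(\cdot)$ are determined before $\xi$ is drawn.

Write $\xi=\rho e$ with $\|e\|=1$, so that $s\xi=\rho^2s(e)e$. For almost every $e$, the line $p+\mathbb Re$ meets $\mathcal N$ in a null set. Since $\rho$ has a density and is independent of $e$,
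$$
\mathbb P(s\ne0,\ p-bs\xi\in\mathcal N)=0.
$$
Apply this to each possible last nonzero term. Almost surely, once agent $i$ has produced a nonzero output, all its later query points avoid $\mathcal N$.

Thus only its first nonzero output can come from $\mathcal N$. The event that this output occurs at time $t$ is independent of $\|\xi_i^t\|$. Its total contribution is therefore at most $\mathbb E\|\xi\|^4=n(n+2)\le CnT$. ∎

## IV. The Convergence Rate with Uniform Averaging

In this section $P^t=P$ is symmetric, with eigenvalues in $[-1/2,1]$. Let $\theta_*$ be its operator norm on vectors with zero sum, and let $\tau=1/(1-\theta_*)$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $T\ge n$. Use the central oracle with $\mu\le(nT)^{-1/2}$, or the forward oracle with $\mu=0$. Choose an integer $k>\bar\Lambda_d$. If the objectives are not identical, require also $k\ge\tau$. Then $H=I$, $\alpha_t=\alpha=(kT)^{-1/2}$ and $w_t=1/T$ give
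$$
\mathrm{Err}\le C\sqrt{k/T}.
$$
In particular,
$$
\mathcal E_d^{=}(T)\le C\sqrt{\frac{\bar\Lambda_d+1}{T}},\qquad
\mathcal E_d(T)\le C\sqrt{\frac{\bar\Lambda_d+\tau}{T}}.
$$

*Proof:* Let $Z^t$ have rows $z_i^t-x^\star$, and let $G^t$ have rows $g_i^t$. Put $\bar G^t=\mathbb E[G^t\mid\mathcal F_t]$, so that $\|\bar G^t\|^2\le N$. Both versions of the algorithm satisfy
$$
Z^{t+1}=PZ^t-\alpha P^dG^t. \tag{2}
$$
Define
$$
M=\big(I+k(I-P^2)\big)^{-1}
=\frac1{k+1}\sum_{j\ge0}\Big(\frac k{k+1}\Big)^jP^{2j}.
$$
Then $0\preceq M\preceq I$ and $I-M=kM(I-P^2)$. Split the series at $j=k$. Since $\bar r_j$ is non-increasing and $k>\bar\Lambda_d$,
$$
\frac{\operatorname{tr}(P^{2d}M)}N
\le\frac{\bar K_d(k)}k+\bar r_{d+k}
\le\frac{2\bar K_d(k)}k\le\frac{2k}n. \tag{3}
$$

Let $\theta$ be an eigenvalue of $P$ and $m$ the corresponding eigenvalue of $M$. Since $\theta\ge-1/2$,
$$
0\le1-\theta^{d+1}m\le(1-m)+2m(1-\theta^2)\le3(1-m).
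$$
With $Q(Z)=\|Z\|_M^2-\|PZ\|_M^2$, it follows that $\|(I-P^{d+1}M)Z\|^2\le9kQ(Z)$. Hence
$$
2\alpha\langle\bar G^t,(I-P^{d+1}M)Z^t\rangle\le Q(Z^t)+9\alpha^2kN.
$$
Expand $\|Z^{t+1}\|_M^2$ by (2). The rows of $G^t$ are conditionally independent, so
$$
\begin{aligned}
\mathbb E\|Z^{t+1}\|_M^2\le{}&\mathbb E\|Z^t\|_M^2-2\alpha\mathbb E\langle\bar G^t,Z^t\rangle+(9k+1)\alpha^2N\\
&+\alpha^2\sum_i[P^{2d}M]_{ii}\,\mathbb E\|g_i^t\|^2.
\end{aligned}
$$
Sum over $t$ and use $\|Z^0\|_M^2\le N$, Lemmas 3 and 4, and (3). The result is
$$
\frac1N\sum_{t=0}^T\sum_i\mathbb E[f_i(z_i^t)-f_i(x^\star)]
\le\frac1{2\alpha}+C\alpha kT+(T+1)\mu\sqrt n
\le C\sqrt{kT}. \tag{4}
$$

We next show that
$$
\frac1N\sum_{t=0}^T\sum_l\mathbb E[f(z_l^t)-f(x^\star)]\le C\sqrt{kT}. \tag{5}
$$
For identical objectives this is (4). Otherwise, put $J=I-\mathbf1\mathbf1^{\mathsf T}/N$. By Lipschitz continuity, the left side of (5) exceeds that of (4) by at most $2N^{-1/2}\sum_t\mathbb E\|JZ^t\|$. Moreover,
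$$
JZ^t=-\alpha\sum_{t'<t}JP^{t-1-t'+d}G^{t'}.
$$
The contribution of the means $\bar G^{t'}$ has norm at most $\alpha\tau\sqrt N$. The centered terms are orthogonal in $L^2$. By Lemma 4, their expected squared contribution, summed over $t\le T$, is at most
$$
C\alpha^2nTN\sum_{j\ge d}(\bar r_j-1/N).
$$
As $k\ge\tau$, we have $\theta_*^{2k}\le1/2$. Summing in blocks of length $k$ bounds the last series by $2\bar K_d(k)\le2k^2/n$. Thus $\sum_{t\le T}\mathbb E\|JZ^t\|^2\le C\alpha^2k^2NT$, and the Cauchy–Schwarz inequality proves (5).

Every summand in (5) is nonnegative. For $d=0$, convexity finishes the proof. For $d=1$,
$$
\hat x_l=\frac1T\sum_{t<T}z_l^t-\frac\alpha T\sum_{t<T}g_l^t.
$$
Separating means and martingale differences shows that the last term has expected norm at most $\alpha(1+C\sqrt{n/T})\le C\alpha$. The conclusion follows in this case too. ∎

**Remark 1.** The parameter $k$ describes a tradeoff. Pooling noise over $k$ rounds reduces the variance to order $n\bar K_d(k)/k$, while the drift during those rounds costs order $k$. The collision scale balances these two quantities.

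## V. The Lower Bound for Arbitrary Stepsizes and Weights

The network may now be directed and time-varying. Either oracle is allowed, with any $\mu\le1$.

### A. The test function

The Gaussian law is rotation invariant, so we may assume $H^{-1}=\operatorname{diag}(h_1,\dots,h_n)$. After ordering the coordinates and rescaling the stepsizes, $h_j\ge h_n=1$. Put
$$
u(x)=\big([x]_1/h_1,\dots,[x]_{n-2}/h_{n-2}\big),\qquad v(x)=1+[x]_n.
$$
For $0<\varepsilon\le1$, give every agent the function
$$
f(x)=\frac13\max\{\|u(x)\|,\varepsilon|v(x)|\}
+\frac13\max\{2[x]_{n-1},-[x]_{n-1}\}. \tag{6}
$$
It satisfies Assumption 1, with $x^\star=(0,\dots,0,-1)$ and $f(x^\star)=0$.

Let $\xi'$ consist of the first $n-2$ coordinates of $\xi$. A local step changes $u$ by $-\alpha_ts\xi'$ and $v$ by $-\alpha_ts[\xi]_n$. Two properties of (6) will be used.

**(P1)** Given all coordinates of $\xi$ except $[\xi]_{n-1}$, the variable $s$ has a density bounded by $8$.

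Indeed, $s$ is piecewise linear in $[\xi]_{n-1}$, with at most three pieces and slopes of modulus at least $1/6$. Its density is therefore at most $18/\sqrt{2\pi}$.

**(P2)** At each query point $z$,
$$
\big|\mathbb E\big[s[\xi]_n\big]\big|
\le\varepsilon\,\mathbb P\big(\|u(z+\mu\xi)\|\le\varepsilon|v(z+\mu\xi)|\big).
$$

This holds because $f$ is $\varepsilon$-Lipschitz in its last coordinate and is locally independent of that coordinate wherever $\|u\|>\varepsilon|v|$.

The second term of (6) thus keeps the oracle noisy, and the noise in $u$ hides the slope in $v$. Hiding a descent direction behind a larger term is reminiscent of the wall function of Bubeck et al. [15]. Here the larger term is produced by the algorithm's own noise.

### B. Small-ball estimates

For $p\in\mathbb R^{n-2}$ and $\lambda>0$, let $\Psi_\lambda(p)=(\|p\|^2+\lambda^2)^{-1/2}$.

**Lemma 5.** There are absolute constants $n_0$, $C_0\ge1$ and $c_0\in(0,1/2]$ with the following property. For $n\ge n_0$, any query point of (6), any $p$, and any $b,\rho>0$,
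$$
\mathbb P(\|p-bs\xi'\|\le\rho)\le\frac{C\rho}{\|p\|+b\sqrt n}. \tag{7}
$$
If $\lambda\ge C_0b\sqrt n$, then also
$$
\mathbb E\Psi_\lambda(p-bs\xi')\le e^{2b/\lambda}\,
\Psi_{\sqrt{\lambda^2+c_0nb^2}}(p). \tag{8}
$$

*Proof:* Given $\xi'$, the event in (7) confines $s$ to an interval of length at most $2\rho/(b\|\xi'\|)$. By (P1), its probability is at most $C\rho/(b\sqrt n)$.

For $p\ne0$, the event also forces $\sin\angle(p,\xi')\le\rho/\|p\|$. For a uniform direction in the plane and $a\in[0,1]$, we have $\mathbb P(\sin\angle\le a)=(2/\pi)\arcsin a\le a$. This probability only decreases in higher dimensions. The two estimates together prove (7).

For (8), write $p=\|p\|e$ with $\|e\|=1$, and define
$$
\eta=\langle e,\xi'\rangle,\quad \chi^2=\|\xi'\|^2-\eta^2,\quad R^2=\|p\|^2+\lambda^2,
$$
$$
A=-\frac{bs\eta\|p\|}{R^2},\qquad Y=\frac{b^2s^2\chi^2}{R^2}.
$$
Then $\|p-bs\xi'\|^2+\lambda^2\ge R^2((1+A)^2+Y)$. We claim that
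$$
R\,\Psi_\lambda(p-bs\xi')
\le1-A+2A^2+\frac{16R}{\lambda}A^4-\frac{\min\{Y,1\}}{12}. \tag{9}
$$
If $|A|\le1/2$, use $(1+A)^{-1}\le1-A+2A^2$ and the fact that the derivative of $a\mapsto a^{-1/2}$ is at most $-1/12$ on $(0,13/4]$. If $|A|>1/2$, the left side is at most $R/\lambda\le16RA^4/\lambda$, and the remaining terms on the right have a positive sum. This proves (9).

Put $\omega=1+|\mathbb Es|\le2\sqrt n$ and $\kappa=b^2\omega^2/R^2\le4/C_0^2$. Lemma 3 gives
$$
|\mathbb EA|\le\frac b\lambda,\qquad
\mathbb EA^2\le C\kappa,\qquad
\frac R\lambda\mathbb EA^4\le C\kappa\frac{b^2\omega^2}{\lambda R}\le C\kappa.
$$

Next, $|s|\ge c\omega$ with probability at least $3/4$. This follows from Chebyshev's inequality if $|\mathbb Es|\ge4$, and from (P1) otherwise. For large $n$, we also have $\chi^2\ge n/2$ with probability at least $1/2$. Both events hold with probability at least $1/4$, so
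$$
\mathbb E\min\{Y,1\}\ge c\min\{n\kappa,1\}.
$$

Choose $n_0$ and $C_0$ so large that the terms of order $\kappa$ in (9) use at most half of this gain. Since $\min\{n\kappa,1\}\ge nb^2/R^2$, we obtain, for some $c_0\le1/2$,
$$
R\,\mathbb E\Psi_\lambda(p-bs\xi')
\le1+\frac b\lambda-\frac{c_0nb^2}{R^2}
\le e^{2b/\lambda}\Big(1-\frac{c_0nb^2}{R^2}\Big).
$$
The inequality $1-a\le(1+a)^{-1/2}$ now gives (8). ∎

The next lemma accumulates the noise from $\Lambda_d$ rounds, even though the drift can adapt to the noise already generated.

**Lemma 6.** Let $n\ge n_0$ and $k=\Lambda_d\ge1$, and let the stepsizes be positive and non-increasing. Suppose that $t\ge k$ and $\alpha_{t-k}\le2\alpha_t$. Then, for every agent $i$ and every $\rho>0$,
$$
\mathbb P\big(\|u(z_i^t+\mu\xi_i^t)\|\le\rho\ \big|\ \mathcal F_{t-k},\xi_i^t\big)
\le\frac{C\rho}{\alpha_tk}.
$$

*Proof:* Unrolling (1) gives
$$
u(z_i^t+\mu\xi_i^t)=p-\sum_{j=0}^{k-1}\alpha_{t-1-j}
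\sum_l[\pi_j]_l\,s_l^{t-1-j}(\xi_l^{t-1-j})'. \tag{10}
$$
The vector $p$ is fixed by the conditioning. The probability vector $\pi_j$ is row $i$ of a product of $j+d$ consecutive communication matrices, so $\|\pi_j\|^2\ge r_{j+d}$. Since $\pi_{j+1}=\pi_jP^{t-1-j}$, its largest entry is non-increasing in $j$.

List the positive entries of $\pi_0,\dots,\pi_{k-1}$ as $q_1,\dots,q_I$. Order them first by increasing $j$, and within each row by decreasing size. Then $q_1$ is the largest. Put $\sigma_\nu=q_1+\dots+q_\nu$, so that $\sigma_I=k$.

An initial segment of mass $a$ in the sorted row $\pi_j$ has sum of squares at least $a\|\pi_j\|^2$. As $r_j$ is non-increasing,
$$
q_1^2+\dots+q_\nu^2
\ge\int_0^{\sigma_\nu}r_{d+\lfloor a\rfloor}\,da
\ge\frac{\sigma_\nu K_d(k)}k
\ge\frac{k\sigma_\nu}n. \tag{11}
$$

Divide (10) by $\alpha_t$. Its $\nu$th noise term then has a coefficient $b_\nu\in[q_\nu,2q_\nu]$. Let $U_\nu$ be the resulting vector with noise terms $1,\dots,\nu$ omitted. Reveal the directions in the order $I,I-1,\dots,1$. This order respects time. Hence $U_\nu$ and the query point of term $\nu$ are known before that term's direction is drawn, and Lemma 5 applies conditionally to each term.

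Define
$$
\lambda_1=2C_0q_1\sqrt n,\qquad
\lambda_\nu^2=\lambda_{\nu-1}^2+c_0nb_\nu^2\quad(\nu\ge2).
$$
Then $\lambda_{\nu-1}\ge C_0b_\nu\sqrt n$. Apply (7) to term $1$, and (8) successively to terms $2,\dots,I$. This gives
$$
\mathbb P(\|U_0\|\le\rho/\alpha_t)
\le\frac{C\rho}{\alpha_t}\mathbb E\Psi_{\lambda_1}(U_1)
\le\frac{C\rho}{\alpha_t\lambda_I}
\exp\Big(\sum_{\nu=2}^I\frac{2b_\nu}{\lambda_{\nu-1}}\Big).
$$
By (11) and $q_\nu\le q_1$, we have $\lambda_{\nu-1}^2\ge c_0k\sigma_\nu$ and $\lambda_I^2\ge c_0k^2$. Finally,
$$
\sum_\nu\frac{q_\nu}{\sqrt{\sigma_\nu}}\le\int_0^k\frac{da}{\sqrt a}=2\sqrt k.
$$
The exponent is therefore at most $8/\sqrt{c_0}$, which proves the lemma. ∎

### C. The error of the approximating sequence

**Theorem 2.** Let Assumption 2 hold and let $n\ge n_0$. There is a threshold $T_0$, bounded by a fixed polynomial in $n$, $N$ and $B/\zeta$, with the following property. For every $T\ge T_0$ and every $H$, one function of the form (6) gives
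$$
\mathrm{Err}\ge c\sqrt{\Lambda_d/T}
$$
for both oracles, all $\mu\le1$, all positive non-increasing stepsizes and all weights. In particular, $\mathcal E_d^{=}(T)\ge c\sqrt{\Lambda_d/T}$.

*Proof:* We may assume $k=\Lambda_d\ge1$. The symbol $C_*$ denotes quantities bounded by a fixed polynomial in $n,N,B/\zeta$. They do not depend on $T$, $\varepsilon$ or the algorithm's parameters. Note that $k\le n$ and $1/(1-\gamma)\le C_*$.

Let $\bar v^t=N^{-1}\sum_iv(x_i^t)$. Double stochasticity gives
$$
\bar v^{t+1}=\bar v^t-\alpha_t(D_t+e_t),\qquad\bar v^0=1,
$$
where $D_t$ is the conditional mean of $N^{-1}\sum_i[g_i^t]_n$ and $e_t$ is a martingale difference. Set $W_t=\sum_{t'>t}w_{t'}$ and $\beta_t=W_t\alpha_t$ for $0\le t<T$. Both sequences are non-increasing. Define
$$
L_t=1-\sum_{t'<t}\beta_{t'}e_{t'},\qquad
m=\mathbb E|L_T|\ge1,\qquad
S=\sum_{t<T}\beta_t\mathbb E|D_t|.
$$
Since $\sum_tw_t\bar v^t=L_T-\sum_t\beta_tD_t$ and $f\ge\varepsilon|v|/3$,
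$$
\mathrm{Err}\ge\frac\varepsilon3(m-S). \tag{12}
$$
It suffices to choose $\varepsilon\asymp\sqrt{k/T}$ so that $S\le m/2$.

*Step 1: Two bounds in terms of $m$.* Property (P1) and independence across agents give $\mathbb E[e_t^2\mid\mathcal F_t]\ge c/N$. Lemma 3 gives $\mathbb Ee_t^4\le C_*$. By orthogonality and Burkholder's inequality,
$$
\mathbb E(L_T-1)^2\ge c\|\beta\|^2/N,\qquad
\mathbb E(L_T-1)^4\le C_*\|\beta\|^4.
$$
Hölder's inequality yields $\mathbb E|L_T-1|\ge\|\beta\|/C_*$. Since $\mathbb E|L_T-1|\le2m$,
$$
\|\beta\|\le C_*m. \tag{13}
$$

If $W_t>0$, put $a_j=W_t/W_j$ for $j\le t$. These numbers are non-decreasing and $a_t=1$. Summation by parts gives
$$
W_t\Big(1-\sum_{j<t}\alpha_je_j\Big)
=L_t-\sum_{j<t}(a_{j+1}-a_j)L_{j+1}.
$$
As $L$ is a martingale, $\mathbb E|L_j|\le m$. Adding the drift, we obtain
$$
W_t\,\mathbb E|\bar v^t|\le2m+S. \tag{14}
$$
This is also true when $W_t=0$.

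*Step 2: Times at which the stepsize changes quickly.* Call $t$ *regular* if $t\ge k$ and $\alpha_{t-k}\le2\alpha_t$. An irregular time $t\ge k$ satisfies $\beta_t\le\beta_{t-k}-\beta_t$. By telescoping, the sum of $\beta_t$ over all irregular times is at most $2k\beta_0$. Since $|D_t|\le\varepsilon$, (13) shows that these times contribute at most $C_*\varepsilon m$ to $S$.

*Step 3: Regular times.* Put
$$
\gamma_1=\max\{\gamma,1-1/(2k)\},\qquad
\tilde\alpha_t=\sum_{t'\le t}\gamma_1^{t-t'}\alpha_{t'}\ge\alpha_t.
$$
Fix a regular time $t$ and an agent $i$, and let $V=v(z_i^t)-\bar v^{t-k}$. In the expansion of $V$, the coefficient of $\alpha_{t'}[g_l^{t'}]_n$ has modulus at most $C\gamma_1^{t-t'}$. For $t'<t-k$ this is Lemma 1. For later $t'$ it follows from $\gamma_1^k\ge1/2$. Thus $\mathbb E|V|\le C_*\tilde\alpha_t$, and
$$
\mathbb P(|V|>\varepsilon^{-1/2}\tilde\alpha_t)\le C_*\sqrt\varepsilon.
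$$

Outside this exceptional event, the event in (P2) implies
$$
\|u(z_i^t+\mu\xi_i^t)\|
\le\varepsilon\big(|\bar v^{t-k}|+|[\xi_i^t]_n|+\varepsilon^{-1/2}\tilde\alpha_t\big).
$$
The right side is measurable with respect to the conditioning in Lemma 6. That lemma and (P2) therefore give
$$
\beta_t\mathbb E|D_t|
\le\frac{C\varepsilon^2}k\big(W_t\mathbb E|\bar v^{t-k}|+1\big)
+C_*\varepsilon^{3/2}W_t\tilde\alpha_t. \tag{15}
$$

*Step 4: Summation.* By (14) and $W_t\le W_{t-k}$, the bracket in (15) is at most $3m+S$. By (13),
$$
\sum_{t<T}W_t\tilde\alpha_t\le\frac1{1-\gamma_1}\sum_{t<T}\beta_t\le C_*\sqrt T\,m.
$$
Together with Step 2, this proves, for an absolute constant $C_1$,
$$
S\le\frac{C_1\varepsilon^2T}k(3m+S)+C_*\big(\varepsilon+\varepsilon^{3/2}\sqrt T\big)m.
$$
Choose $\varepsilon^2=k/(16C_1T)$. The first term becomes $(3m+S)/16$, and the second is at most $C_*T^{-1/4}m$. Above a polynomial threshold $T_0$, we have $\varepsilon\le1$ and $S\le m/2$. Then (12) gives $\mathrm{Err}\ge\varepsilon/6$. ∎

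**Corollary 1.** Let $P$ be as in Section IV and vertex-transitive, with $n\ge n_0$ and $\Lambda_d\ge1$. For either oracle and $T\ge\max\{n,T_0\}$,
$$
\mathcal E_d^{=}(T)\asymp\sqrt{\Lambda_d/T}.
$$
The same holds for $\mathcal E_d(T)$ whenever $\tau=O(\Lambda_d)$.

*Proof:* Combine Theorems 1 and 2 with $\bar\Lambda_d=\Lambda_d$. ∎

**Remark 2.** A single agent has $\Lambda_d=n$. Theorem 2 therefore bounds the asymptotic speedup in the number of iterations by $Cn/\Lambda_d$. By Lemma 2, this is $O(\sqrt n)$ for $d=0$ on every admissible network. For $d=1$ and degree $\Delta\le n$, it is $O(\sqrt{n\Delta})$. Reciprocal weighting cannot remove either limit.

**Remark 3.** Monotonicity of the stepsizes, which [1] also assumes, cannot be dropped. On the complete graph, the sequence $\alpha,0,\alpha,0,\dots$ makes the version $d=0$ simulate the version $d=1$ at half speed.

## VI. Illustrative Examples

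First let $P$ be symmetric, with $\Delta\le n$ entries equal to $1/\Delta$ in each row and $\theta_*\le1/2$. Then $r_1=\bar r_1=1/\Delta$. For $j\ge1$, both $r_j$ and $\bar r_j$ lie between $1/N$ and $1/N+4^{1-j}/\Delta$. Hence
$$
K_0(k)\asymp\bar K_0(k)\asymp1+\frac kN,\qquad
K_1(k)\asymp\bar K_1(k)\asymp\frac1\Delta+\frac kN.
$$
Since $\tau\le2$, Theorems 1 and 2 match for arbitrary objectives on these expanders, without transitivity. The complete graph is the case $\Delta=N$.

Next let $P$ be the lazy simple random walk on a discrete torus with equal sides and fixed dimension $D$. The standard return estimate is $r_j\asymp(1+j)^{-D/2}+1/N$, with constants depending on $D$.

Solving the inequality in Definition 1 gives the following orders of $T\cdot(\text{optimal error})^2$, for $n\ge n_0$ and large $T$.

| Network | Objectives | Query before averaging | Query after averaging |
|---|---|---|---|
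| Complete graph, $N\le n$ | arbitrary | $n/N+\sqrt n$ | $n/N$ |
| Expander of degree $\Delta\le n$ | arbitrary | $n/N+\sqrt n$ | $n/N+\sqrt{n/\Delta}$ |
| Cycle | identical | $n/N+n^{2/3}$ | $n/N+n^{2/3}$ |
| Torus, $D=2$ | identical | $n/N+\sqrt{n\ln n}$ | $n/N+\sqrt{n\ln n}$ |
| Torus, $D\ge3$ | identical | $n/N+\sqrt n$ | $n/N+\sqrt n$ |

A cycle can thus use about $n^{1/3}$ agents. A two-dimensional torus can use about $\sqrt{n/\ln n}$, and a bounded-degree expander about $\sqrt n$.

## VII. Conclusions and Discussions

On nonsmooth problems, the leading term of the error of DRGFMD depends on how often two random walks on the network meet. Querying before averaging counts one additional meeting. This adds order $\sqrt n$ to the collision scale and separates the two versions polynomially on dense networks.

Several questions remain. The lower bound covers forward differences with every $\mu\le1$, whereas the upper bound uses their limit $\mu=0$ or central differences. For different objectives with $\tau\gg\Lambda_d$, the additive term $\tau$ has not been proved necessary under all stepsize sequences. Finally, projected iterations have not been analyzed. A closed convex constraint $X$ can nevertheless be handled at the rate of Theorem 1 by adding $\operatorname{dist}(\cdot,X)$ to each objective and projecting the output.

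## References

[1] Z. Yu, D. W. C. Ho, and D. Yuan, "Distributed randomized gradient-free mirror descent algorithm for constrained optimization," arXiv:1903.04157, 2019.

[2] D. Yuan and D. W. C. Ho, "Randomized gradient-free method for multiagent optimization over time-varying networks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, 2015.

[3] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[4] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] O. Shamir, "An optimal algorithm for bandit and zero-order convex optimization with two-point feedback," *J. Mach. Learn. Res.*, vol. 18, 2017.

[6] A. Nedić and S. Lee, "On stochastic subgradient mirror-descent algorithm with weighted averaging," *SIAM J. Optim.*, vol. 24, 2014.

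[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[8] X. Yi, S. Zhang, T. Yang, and K. H. Johansson, "Zeroth-order algorithms for stochastic distributed nonconvex optimization," *Automatica*, vol. 142, 2022.

[9] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] A. Olshevsky, "Asymptotic network independence and step-size for a distributed subgradient method," *J. Mach. Learn. Res.*, vol. 23, 2022.

[11] A. Beznosikov, E. Gorbunov, and A. Gasnikov, "Derivative-free method for composite optimization with applications to decentralized distributed optimization," arXiv:1911.10645, 2019.

[12] A. Gasnikov et al., "The power of first-order smooth optimization for black-box non-smooth problems," arXiv:2201.12289, 2022.

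[13] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[14] S.-Y. Tu and A. H. Sayed, "Diffusion strategies outperform consensus strategies for distributed estimation over adaptive networks," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[15] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.
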